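# Optimal learning times for Pareto efficiency in games with more than three players

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how long copies of a learning algorithm must play a repeated game against unknown stationary opponents before their average payoffs are within ε of a Pareto-optimal outcome, when each copy must also be safe against arbitrary opponents. Vu, Powers and Shoham introduced this problem and gave a bound polynomial in the number of players n, the number of actions m, 1/ε and 1/δ, where δ is the failure probability. We show that for every n ≥ 4 the optimal number of rounds is

$$\Theta\left(\frac{n^2\,(n\ln m+\ln(1/\delta))}{\epsilon^4}\right),$$

with absolute constants. With at most three players, O(ln(m/δ)/ε²) rounds suffice. If the payoffs are only required not to fall more than ε below a Pareto-optimal outcome, we show that for n ≥ 10 the exponent 4 becomes 3, with bounds that match up to a factor ln²(1/ε).

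## 1. INTRODUCTION

An agent in a game with many players may face several kinds of opponent at once. Some run its own algorithm, some follow simple strategies that can be learned, and others may be hostile. Vu, Powers and Shoham [16] proposed two requirements for this situation. Informally:

**Targeted Group Optimality:** *If everyone is a copy of the algorithm or belongs to a target class, the copies end up within ε of a Pareto-optimal outcome.*

**Safety:** *Whoever the opponents are, no copy ends up more than ε below what it could secure alone.*

Their main theorem states that, for the target class of stationary strategies, both requirements can be met after polynomially many rounds. We find the best possible bound. Write Γ = n ln m + ln(1/δ).

| Guarantee, together with Safety | Upper bound | Lower bound |
|---|---|---|
| Within ε of Pareto-optimal [16] | poly(n, m, 1/ε, 1/δ) | none |
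| Within ε of Pareto-optimal | O(n²Γ/ε⁴) | Ω(n²Γ/ε⁴) for n ≥ 4 |
| The same, for n ≤ 3 | O(Γ/ε²) | |
| At most ε below Pareto-optimal | O(n²Γ ln²(1/ε)/ε³) | Ω(n²Γ/ε³) for n ≥ 10 |

Estimating every payoff to accuracy ε takes only O(Γ/ε²) rounds. The remaining cost comes from the interaction of the two requirements. Safety can confine the agents to a steep part of the Pareto frontier, where a payoff change of order ε²/n moves the frontier by more than ε.

We first review earlier work and state the criteria precisely. We then describe and analyze our algorithm, prove the lower bounds, and close with open questions.

Throughout, n ≥ 2 players repeatedly play a game with outcome set $A=A_1\times\dots\times A_n$ and rewards $R_i:A\to[0,1]$, where $2\le|A_i|\le m$. All players are given the same description of the game and observe all past actions. We take ε, δ ∈ (0, 1/2]. Vector inequalities are coordinatewise, a scalar added to a vector is added to each coordinate, and ‖·‖ is the maximum norm.

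## 2. RELATED WORK

Powers and Shoham [12] introduced payoff criteria relative to a target class for two players. The extension to groups is due to Vu, Powers and Shoham [16], and was developed in [13] under the name guarded optimality. We keep the architecture of [16]: signal, coordinate, and retreat to safe play when necessary.

The algorithm of [16] estimates each opponent's strategy to accuracy ε/(2mn) and synchronizes the copies through rare random switches. Its bound therefore grows polynomially in m and 1/δ, whereas ours grows logarithmically. Its analysis also passes directly from payoff errors of order ε to distance ε from the frontier. Section 5 shows that this step needs finer accuracy, and we do not rely on it.

Conitzer and Sandholm [6] and Chakraborty and Stone [5] allow any number of players, but their goal in self-play is a stage-game equilibrium, which may be inefficient. The survey [7] calls an outcome ε-efficient if no alternative improves *everyone* by ε. That condition holds as soon as one agent is near its maximum, so it does not bound the distance to the frontier. We know of no earlier lower bound for the criteria of [16].

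Tossou et al. [15] obtain regret of order $T^{2/3}$, up to logarithms, relative to the egalitarian solution of a two-player game with bandit feedback. They observe that small errors can move that solution a long way, and our rule for two agents uses an idea of theirs. Our lower bounds hold with full information and allow the learners to choose any safe point of the frontier. A qualitative difference between two and three objectives is well known: the frontier of a compact convex set is closed in the plane, but need not be closed in three dimensions (see [10]).

Our tools have standard sources. We use an augmented Chebyshev objective [14], and control an average of vector rewards through a concave function as in [1]. We track moving targets by Blackwell's method [3], as in [2]. Section 4.2 uses the Nash bargaining solution [11]. The lower bounds use Gilbert's greedy codes [8] and the argument behind the leftover hash lemma [9].

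## 3. THE CRITERIA

There are three types of player.

- A *self-agent* runs the algorithm. It knows ε and δ but not the other players' types. It has no outside communication or shared randomness.
- A *stationary* agent draws each action from a fixed distribution, independently of the past and of the other current actions.
- *Unconstrained* agents use arbitrary history-dependent strategies. They may correlate with each other, but do not see the other players' current draws.

The guaranteed value of self-agent i, written $V_g$ in [16], is

$$V_i=\max_{\pi_i\in\Delta(A_i)}\ \min_{a}\ \mathbb E\,R_i(\pi_i,a,b).$$

Here a ranges over the joint actions of the other non-stationary players, and b is drawn by the stationary players.

Suppose there are no unconstrained agents. For a joint action a of the self-agents, let r(a) be their vector of expected rewards. Let K be the convex hull of these vectors. A point v ∈ K is *Pareto-optimal* (PO) if K contains no other point w ≥ v. Note that K contains a point that is at least V, since all self-agents can play their maximizing $\pi_i$ independently.

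Let $\bar u_t$ be the self-agents' vector of realized average rewards over the first t rounds. An algorithm meets a set of criteria *after τ rounds* if, with probability at least 1 − δ, they hold for all t ≥ τ.

**Safety:** *Against any opponents, $\bar u_t\ge V-\epsilon$.*

**Targeted Group Optimality:** *If there are no unconstrained agents, then $\bar u_t\ge V-\epsilon$ and $\|\bar u_t-v\|\le\epsilon$ for some PO point v.*

These are the criteria of [16], with "within ε" taken literally. One could also read that phrase as forbidding only shortfalls, so we treat this version as well.

**One-Sided Group Optimality:** *If there are no unconstrained agents, then $\bar u_t\ge V-\epsilon$ and $\bar u_t\ge v-\epsilon$ for some PO point v.*

## 4. FRONTIER(S): AN ALGORITHM FOR STATIONARY OPPONENTS

### 4.1 Algorithm Description

Frontier(S) has four modules. All ties are broken by a fixed rule, so the copies compute the same quantities from the public history.

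**Signal.** Play the first action for $H=\lceil\ln(4n/\delta)\rceil$ rounds, then the second action for H rounds. Let C be the set of players who did exactly this. From now on we number rounds from the end of this module. Put

$$c=|C|,\qquad D=c\ln m+\ln(n/\delta),\qquad \gamma=\epsilon/8.$$

For an accuracy η ∈ (0,1], define

$$N=\lceil 32D/\eta^2\rceil,\qquad \rho_0=1,\qquad \rho_t=\eta\max\{1,(N/t)^{2/3}\},\qquad F(t)=\eta(t+N).$$

Unless we say otherwise, these are taken at $\eta=\eta_1:=\epsilon/1000$.

**Estimate.** Let $b_s$ be the joint action of the players outside C in round s. For each joint action a of C, maintain

$$\hat r_t(a)=\frac1t\sum_{s\le t}\big(R_i(a,b_s)\big)_{i\in C}.$$

Define $\hat r_0$ using uniformly random outsiders. Let $\hat K_t$ be the convex hull of the vectors $\hat r_t(a)$. Let $\hat V_t$ be the vector of maximin values in the c-player game $\hat r_t$.

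**Coordinate.** In round t, choose a target $z_t\in\hat K=\hat K_{t-1}$ as follows, where $\hat V=\hat V_{t-1}$.

- If c ≠ 2, maximize
$$\hat W(u)=\min_i(u_i-\hat V_i)+\frac\gamma c\sum_i u_i.$$
- If c = 2, let $\hat\sigma=\max_{u\in\hat K}\min_i(u_i-\hat V_i)$ and $\hat M_i=\max_{u\in\hat K}u_i$. Choose the agent j with the larger $\hat M_j-\hat V_j$. Maximize $u_j$ subject to $u\ge\hat V+\hat\sigma-4\rho_{t-1}$.

Then play one's own part of the joint action $a_t$ that maximizes $\langle\Delta_{t-1},\hat r_{t-1}(a)\rangle$, where

$$\Delta_t=\sum_{s\le t}\big(z_s-\hat r_{s-1}(a_s)\big).$$

**Secure Value.** Let $U_t$ be the vector of cumulative realized rewards. Agent i leaves Coordinate permanently after the first round t in which

$$U_{t,i}<t(\hat V_{t,i}-\gamma)-51F(t).\tag{1}$$

It then runs exponential weights on its own actions with learning rate $\eta_1$. We use the standard guarantee [4, Theorem 2.2]: on any T reward vectors in $[0,1]^m$, the mixed actions of this rule have regret at most $(\ln m)/\eta_1+\eta_1T/8$. This is at most F(T).

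A round requires at most c + 2 linear programs of dimension polynomial in |A|, and polynomially many other arithmetic operations, as in [16].

**THEOREM 1.** *Let c be the number of non-stationary players, and let D = c ln m + ln(n/δ). Frontier(S) meets:*

*(a) Safety after O(D/ε²) rounds;*

*(b) Targeted Group Optimality after O(c²D/ε⁴) rounds;*

*(c) Targeted Group Optimality after O(D/ε²) rounds if c ≤ 2 or c = n, and in particular whenever n ≤ 3.*

*The guarantees hold together with probability at least 1 − δ.*

PROOF. A stationary player reproduces the signal with probability at most $4^{-H}$. So with probability at least 1 − δ/4, the set C contains all self-agents and no stationary agent. Condition on such a signaling history.

The size of C is then at most the c of the theorem, with equality if there are no unconstrained agents. It therefore suffices to prove the bounds with c = |C|. The signaling rounds change each average by at most ε/4 once t ≥ 8H/ε = O(D/ε). We ignore them and aim for accuracy 3ε/4.

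The proof rests on four lemmas.

**LEMMA 1.** *Fix η and a family of at most $2nm^c$ martingales that start at 0 and have increments in [−1,1]. With probability at least 1 − δ/4, each satisfies $|X_t|\le t\rho_t\le F(t)$ for all t ≥ 1. Moreover, $\sum_{s<t}\rho_s\le4F(t)$ and $\sqrt{ct}\le F(t)$.*

*Proof.* The quantity $t\rho_t=\eta\max\{t,N^{2/3}t^{1/3}\}$ increases with t and is at most F(t). For j ∈ ℤ, the maximal Azuma–Hoeffding inequality bounds the probability of a violation in $[2^jN,2^{j+1}N]$ by $2\exp(-8D\,2^{|j|/3})$. Since D ≥ 1, these bounds sum to at most $5e^{-8D}\le e^{-D}/8$. There are at most $2nm^c=2\delta e^D$ martingales, which gives the first claim.

Next, $\sum_{s<t}\rho_s\le1+3\eta N+\eta t\le4F(t)$. Finally, $F(t)\ge2\eta\sqrt{tN}\ge\sqrt{ct}$. □

**LEMMA 2.** *Against any opponents, with probability at least 1 − δ/4, every self-agent i satisfies $U_{t,i}\ge t(V_i-\gamma)-56F(t)$ for all t.*

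*Proof.* Let $\pi_i$ attain $V_i$. Let $t_0\le\infty$ be the round after which i leaves Coordinate. Apply Lemma 1 to the martingales with the following increments, for all self-agents i:

1. for each fixed joint action a of C∖{i}, the quantity $R_i(\pi_i,a,b_s)$ minus its conditional mean;
2. for $s>t_0$, the reward of $\pi_i$ against the others' actual actions, minus its conditional mean;
3. for $s>t_0$, the realized reward of i minus the reward of its current mixed action against the others' actual actions.

The last two have increment zero for $s\le t_0$. There are at most $cm^{c-1}+2c\le2nm^c$ martingales. The conditional means in items 1 and 2 are at least $V_i$, because the stationary players lie outside C and draw independently of everyone else.

Item 1 gives $t\hat V_{t,i}\ge tV_i-F(t)$. For $t<t_0$, condition (1) fails, so $U_{t,i}\ge t(V_i-\gamma)-52F(t)$. Round $t_0$ adds a shortfall of at most 1 ≤ F(t). After $t_0$, the regret and items 2 and 3 each add at most F(t). □

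For t ≥ N we have F(t)/t ≤ ε/500. Since γ + 56ε/500 < 3ε/4, this proves (a).

Now suppose there are no unconstrained agents. We analyze the run in which (1) is ignored, and then show that it agrees with the actual run. Put

$$P_t=\sum_{s\le t}r(a_s),\qquad Z_t=\sum_{s\le t}z_s.$$

The coordinates of $t(\hat r_t(a)-r(a))$ and of $U_t-P_t$ form at most $cm^c+c$ martingales. Let $\mathcal E(\eta)$ be the event of Lemma 1 for this family at accuracy η. On this event, $\|\hat r_t(a)-r(a)\|\le\rho_t$ for all a and t. Hence also $\|\hat V_t-V\|\le\rho_t$.

**LEMMA 3.** *On $\mathcal E(\eta)$, with F taken at η, we have $\|U_t-P_t\|\le F(t)$ and $\|P_t-Z_t\|\le5F(t)$.*

*Proof.* The first bound is part of the event. Since $z_t\in\hat K_{t-1}$, the choice of $a_t$ gives $\langle\Delta_{t-1},z_t-\hat r_{t-1}(a_t)\rangle\le0$. Hence $\|\Delta_t\|_2^2\le\|\Delta_{t-1}\|_2^2+c$, and

$$\|P_t-Z_t\|\le\sqrt{ct}+\sum_{s<t}\rho_s\le5F(t).\qquad\square$$

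Define W like $\hat W$, with V in place of $\hat V$. This function is concave, strictly increasing in each coordinate, and 2-Lipschitz. Its maximum $W^*$ over K is nonnegative, because K contains a point that is at least V.

**LEMMA 4.** *(i) If c ≠ 2, then on $\mathcal E(\eta)$ we have $W(z_t)\ge W^*-4\rho_{t-1}$, with ρ taken at η.*

*(ii) If c = 2, there is a fixed PO point $v^*\ge V$ such that, on $\mathcal E(\eta_1)$, we have $z_t\ge v^*-11\rho_{t-1}$ for all t.*

*Proof.* Write $\rho=\rho_{t-1}$ and $z=z_t$.

(i) A maximizer of W over K is within ρ of a point of $\hat K$, and $|W-\hat W|\le\rho$. So $\hat W(z)\ge W^*-3\rho$, and $W(z)\ge W^*-4\rho$.

(ii) Let σ ≥ 0 and $M_i$ be the true counterparts of $\hat\sigma$ and $\hat M_i$. Put f = V + σ, and fix a PO point $v^*\ge f$. We have $|\hat\sigma-\sigma|\le2\rho$, so $\hat V+\hat\sigma$ is within 3ρ of f.

A point of $\hat K$ within ρ of $v^*$ therefore satisfies the constraint defining z. Thus $z_j\ge v_j^*-\rho$. For the other agent i, the constraint gives $z_i\ge f_i-7\rho$. It remains to show $v_i^*\le f_i+4\rho$.

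Suppose $v_i^*>f_i$. Then $M_j=f_j$. Otherwise, mixing $v^*$ with a little of j's best outcome would exceed f in both coordinates, contradicting the definition of σ. By the choice of j,

$$M_i-V_i\le\hat M_j-\hat V_j+2\rho\le M_j-V_j+4\rho=\sigma+4\rho.$$

So $v_i^*\le M_i\le f_i+4\rho$. □

On $\mathcal E(\eta_1)$, both cases of Lemma 4 imply

$$z_t\ge V-\gamma-11\rho_{t-1}.\tag{2}$$

Summing and applying Lemma 3 gives

$$U_t\ge t(V-\gamma)-50F(t)\ge t(\hat V_t-\gamma)-51F(t).\tag{3}$$

So (1) never holds, and the two runs agree.

*Proof of (c).* Work on $\mathcal E(\eta_1)$ and let t ≥ N.

If c = 1, then V is the only PO point. We have $U_t\le tV+F(t)$, and (3) gives the other direction.

If c = n ≥ 3, the estimates are exact. The target is then one fixed maximizer z of W, which is PO. By Lemma 3, $\|U_t/t-z\|\le6F(t)/t<3\epsilon/4$.

If c = 2, put $p=P_t/t\in K$ and α = 49F(t)/t. Lemmas 3 and 4 give $v^*\le p+\alpha$. We claim that some PO point is within α of p. Choose a PO point w ≥ p. If w ≤ p + α, it will do. Otherwise, say, $w_1>p_1+\alpha\ge v_1^*$. The PO points of a compact convex planar set form the graph of a decreasing function on an interval. So there is one with first coordinate $p_1+\alpha$. Its second coordinate lies between $w_2\ge p_2$ and $v_2^*\le p_2+\alpha$, proving the claim. Hence $U_t/t$ is within 50F(t)/t ≤ ε/10 of a PO point.

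*Proof of (b).* By (c), we may assume c ≥ 3. Let $\eta_2=\epsilon^2/(1000c)$ and work on $\mathcal E(\eta_1)\cap\mathcal E(\eta_2)$. Take N and F at $\eta_2$, and let t ≥ N = O(c²D/ε⁴).

Concavity and Lemmas 1 and 4 give $W(Z_t/t)\ge W^*-16F(t)/t$. By Lemma 3, the point $p=P_t/t\in K$ satisfies

$$W(p)\ge W^*-26F(t)/t\ge W^*-52\eta_2.$$

Choose a PO point v ≥ p. Then $W^*\ge W(v)\ge W(p)+(\gamma/c)\|v-p\|_1$. Therefore

$$\|v-p\|_1\le52c\eta_2/\gamma=0.416\,\epsilon.$$

Since $\|U_t/t-p\|\le2\eta_2$, the average $U_t/t$ is within 3ε/4 of v.

We used four events: correct signaling, the event of Lemma 2, $\mathcal E(\eta_1)$ and $\mathcal E(\eta_2)$. Each fails with probability at most δ/4. □

### 4.2 The One-Sided Criterion

For the one-sided criterion, the agents need not locate a PO point. It is enough to find one feasible target that nearly dominates every candidate for such a point. Put

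$$L=\lfloor c\ln(4/\gamma)\rfloor+1,\qquad\beta=\gamma/(2L).$$

**LEMMA 5.** *Let $S\subseteq[0,1]^c$ be compact and convex, and let w ∈ S. There are u, z ∈ S with z ≥ w − γ such that every v ∈ S with v ≥ u − β satisfies v ≤ z + γ.*

*Proof.* Start with $u^0=w$. Given $u^h$ with h ≤ L, put $d^h=u^h-(\gamma-h\beta)$. Let $z^h$ maximize $\sum_i\ln(v_i-d_i^h)$ over the points v ∈ S that exceed $d^h$ in every coordinate. Call the maximum $\Phi_h$. Since $u^h\ge d^h+\gamma/2$ and $d^h\ge-1$,

$$c\ln(\gamma/2)\le\Phi_h\le c\ln2.$$

If every v ∈ S with $v\ge u^h-\beta$ satisfies $v\le z^h+\gamma$, stop. Otherwise let $u^{h+1}$ be a violating point. Then $d^{h+1}\ge d^h$, and $d_j^{h+1}\ge z_j^h$ for some j.

Put $x=z^h-d^h$. The inequality ln y ≤ y − 1 gives

$$\Phi_{h+1}-\Phi_h\le\sum_i\frac{z_i^{h+1}-z_i^h}{x_i}-\sum_i\frac{d_i^{h+1}-d_i^h}{x_i}.$$

The first sum is at most 0 by first-order optimality of $z^h$. The second is at least 1. Since L > c ln(4/γ), the process stops at some h < L. At that point $z^h\ge d^h\ge d^0=w-\gamma$, so $(u^h,z^h)$ is the required pair. □

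Let $\eta_3=\epsilon/(1000L)$, and let $N_3$ be the corresponding value of N. The *one-sided variant* follows Frontier(S) through round $N_3$. It then applies Lemma 5 to $S=\hat K_{N_3}$ and a point $w\ge\hat V_{N_3}$ of S. From then on, Coordinate uses the fixed target z and the fixed estimates $\hat r_{N_3}$. Secure Value is unchanged and still uses the current $\hat V_t$.

**THEOREM 2.** *In the notation of Theorem 1, the one-sided variant meets Safety after O(D/ε²) rounds and One-Sided Group Optimality after O(c²D ln²(1/ε)/ε³) rounds.*

PROOF. Lemma 2 does not depend on what Coordinate plays, so Safety follows as before.

Suppose there are no unconstrained agents, and work on $\mathcal E(\eta_1)\cap\mathcal E(\eta_3)$. Take ρ and F at $\eta_1$. The fixed estimates have error at most $\eta_3\le\rho_t$ for every t, so Lemma 3 still holds. Also $z\ge V-\gamma-\eta_3$. Thus (2) and (3) still hold, and nobody leaves Coordinate.

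Let u be the other point given by Lemma 5. Some point of K is at least $u-\eta_3$, so some PO point v is too. Choose $\hat v\in S$ within $\eta_3$ of v. Since $2\eta_3\le\beta$, we have $\hat v\ge u-\beta$. Lemma 5 then gives $v\le z+\gamma+\eta_3$.

For $t\ge8N_3/\epsilon$ we conclude that

$$U_t/t\ge z-N_3/t-6F(t)/t\ge v-\epsilon/2.$$

Finally, $N_3/\epsilon=O(L^2D/\epsilon^3)$. The signaling rounds and failure probabilities are handled as in Theorem 1. □

## 5. LOWER BOUNDS FOR STATIONARY OPPONENTS

We now show that no algorithm can do substantially better. The bounds hold even if the self-agents know everyone's type and are controlled centrally. They also apply to every target class that contains the stationary strategies, including the bounded-memory class of [16].

**THEOREM 3.** *There are absolute constants $\kappa,\epsilon_0>0$ such that the following holds for all m ≥ 2, $\epsilon\le\epsilon_0$ and δ ≤ 1/64. Consider an algorithm for all games with n players and at most m actions each.*

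*(a) If n ≥ 4 and it meets Targeted Group Optimality after τ rounds, then τ ≥ κn²Γ/ε⁴.*

*(b) If n ≥ 10 and it meets One-Sided Group Optimality after τ rounds, then τ ≥ κn²Γ/ε³.*

PROOF. Put k = ⌊(n−1)/3⌋ ≥ n/6. Let q be the largest power of two not exceeding m, so that ln q ≥ (ln m)/2.

We hide a codeword in the strategies of k stationary players. Lemma 6 makes that codeword slightly more valuable than any other. Lemma 7 shows that even a little information about it is expensive to obtain. We then construct games in which successful play reveals such information.

**LEMMA 6.** *Let 0 < λ ≤ 1/4. There are a set $\mathcal C\subseteq[q]^k$ with $|\mathcal C|\ge\max\{2k,q^{k/2}\}$ and a number G ∈ [0,λ] with the following properties. Each $\theta\in\mathcal C$ has a product distribution $P_\theta$ on $[q]^k$ and a function $g_\theta:[q]^k\to[-1,1]$ such that*

$$\mathbb E_\theta\, g_\theta=G,\qquad\mathbb E_\theta\, g_a\le G-\lambda/32\quad(a\in\mathcal C,\ a\ne\theta).$$

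*If Q is uniform and $\Lambda_\theta$ is the likelihood ratio of $P_\theta$ to Q on T independent samples, then*

$$\mathbb E_Q\Lambda_\theta^2\le e^{T\lambda^2},\qquad\mathbb E_Q\Lambda_\theta^{-1}\le e^{2T\lambda^2}.$$

*Proof.* We choose $\mathcal C$ with pairwise Hamming distances at least k/16. For k ≤ 16, take all words. For k > 16, a ball of radius k/16 contains at most $2^{0.34k}q^{k/16}\le q^{k/2}$ words. Greedy selection then gives at least $q^{k/2}\ge2k$ codewords.

Let $h_1,\dots,h_q:[q]\to\{\pm1\}$ be the q − 1 nonconstant rows of the Sylvester Hadamard matrix, together with the negative of one of them. Under the uniform distribution they have mean zero, and distinct ones have correlation 0 or −1. With $\omega=\arctan(1/\sqrt k)$, define

$$P_\theta(b)=\prod_{l=1}^k\frac{1+\lambda h_{\theta_l}(b_l)/\sqrt k}{q},\qquad g_a(b)=\sin\Big(\omega\sum_{l=1}^kh_{a_l}(b_l)\Big).$$

The two likelihood moments equal $(1+\lambda^2/k)^{kT}$ and $(1-\lambda^2/k)^{-kT}$, which gives the stated bounds.

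Let $s_l\in\{-1,0,1\}$ be the correlation of $h_{a_l}$ with $h_{\theta_l}$. Let ν be the number of nonzero $s_l$, and put φ = arctan(λ/k). By independence,

$$\mathbb E_\theta\, g_a=(\cos\omega)^k\,\mathrm{Im}\prod_l\Big(1+\frac{\mathrm i\,s_l\lambda}{k}\Big)=(\cos\omega)^k\Big(1+\frac{\lambda^2}{k^2}\Big)^{\nu/2}\sin\Big(\varphi\sum_ls_l\Big).$$

The factor in front of the sine is largest at ν = k, where it equals

$$\alpha=\Big(\frac{1+\lambda^2/k^2}{1+1/k}\Big)^{k/2}\in[e^{-1/2},1].$$

Also 0.97λ ≤ kφ ≤ λ. For a = θ we obtain G = α sin(kφ) ∈ [0,λ], which does not depend on θ. For a ≠ θ we have $\sum_ls_l\le15k/16$, so the gap is at least

$$\alpha\big(\sin k\varphi-\sin\tfrac{15}{16}k\varphi\big)\ge\alpha\,\frac{k\varphi}{16}\cos\lambda\ge\frac\lambda{32}.\qquad\square$$

**LEMMA 7.** *Let 2 ≤ J ≤ 2k and δ′ ≤ 1/32. Suppose that for every labeling $\ell:\mathcal C\to[J]$ there is a randomized rule that maps T samples to a list of at most 3J/4 labels. Suppose that under every $P_\theta$ this list contains ℓ(θ) with probability at least 1 − δ′. Then*

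$$T\lambda^2\ge\max\Big\{\frac{\ln(1/\delta')}{10},\ \frac{k\ln q}{64}\Big\}.$$

*Proof.* First take a surjective labeling. Under Q, some label ℓ(θ) is omitted with probability at least 1/4. Call this event O. By Cauchy–Schwarz,

$$1/16\le Q(O)^2\le P_\theta(O)\,\mathbb E_Q\Lambda_\theta^{-1}\le\delta'e^{2T\lambda^2}.$$

This gives the first bound, and also Tλ² ≥ (ln 2)/2.

For any labeling, the success probability averaged over θ is

$$\sum_{j\in[J]}\mathbb E_Q\Big[\mathbf 1\{j\text{ is listed}\}\,\frac1{|\mathcal C|}\sum_\theta\mathbf 1\{\ell(\theta)=j\}\Lambda_\theta\Big].$$

Replacing each $\mathbf 1\{\ell(\theta)=j\}$ by 1/J gives at most 3/4. Whatever the rule, this replacement changes the expression by at most

$$\sum_j\mathbb E_Q\Big|\frac1{|\mathcal C|}\sum_\theta\big(\mathbf 1\{\ell(\theta)=j\}-1/J\big)\Lambda_\theta\Big|.$$

Now choose the labels independently and uniformly. For fixed j, the coefficients of the $\Lambda_\theta$ are independent and centered, with variance at most 1/J. By Cauchy–Schwarz, the last display has mean at most $(Je^{T\lambda^2}/|\mathcal C|)^{1/2}$.

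By hypothesis that display is at least 1/4 − δ′ > 1/5 for every labeling. Hence

$$T\lambda^2\ge\tfrac k2\ln q-\ln(50k)\ge\tfrac k4\ln q-5.$$

Adding the inequality 15Tλ² ≥ (15/2) ln 2 > 5 gives the second bound. □

*The players.* Both games have k stationary players, whose joint action b is drawn from $P_\theta$. The self-agents are an agent 0 and k pairs. Any remaining players are stationary and affect nothing. The stationary players' own rewards are zero.

Agent 0 can participate or withdraw. If it withdraws, it receives 1/2 and every other self-agent receives 0. Thus $V_0\ge1/2$.

In each pair, the first member chooses a bit and the second chooses a symbol in [q]. The bits specify a set Y ⊆ [k] of pairs. The symbols spell a word a, and a word outside $\mathcal C$ is read as one fixed codeword. The rewards will depend on a labeling ℓ, but not on θ. For small $\epsilon_0$, all rewards below lie in [0,1] and λ ≤ 1/4.

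*Proof of (a).* Take $\lambda=2^{14}\epsilon^2/k$. The labels are the J = 2k paired agents. Fix any labeling. When agent 0 participates, set

$$R_0=\frac12+\frac{g_a(b)-G}{4}-\frac{16\epsilon}{k}|Y|,$$

$$R_i=\frac12\mathbf 1\{l\in Y\}+3\epsilon\,\mathbf 1\{\ell(a)\ne i\}\qquad\text{for }i\text{ in pair }l.$$

Consider a mixture of outcomes whose payoff v is PO under $P_\theta$. It puts no weight on withdrawal, which is dominated by (a,Y) = (θ,∅). Its payoff depends only on the distribution μ of a and on the numbers $y_l=\Pr(l\in Y)$. These can be varied independently.

Let j be the pair containing agent ℓ(θ). We claim that

$$y_j=1\quad\text{or}\quad\mu(\theta)=1.\tag{4}$$

Otherwise, move a small mass x from another codeword to θ, and increase $y_j$ by 6εx. Among the paired agents, only ℓ(θ) can lose from the first change. It loses at most 3εx, which the second change repays. Agent 0 gains at least

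$$x\Big(\frac{\lambda}{128}-\frac{96\epsilon^2}{k}\Big)=\frac{32\epsilon^2x}{k}>0.$$

This contradicts Pareto optimality and proves (4).

Given τ samples, simulate the algorithm for τ rounds and compute its average rewards $\bar u$. Call a pair *high* if both members receive at least 1/2 − ε. List both members of every high pair, and every agent that receives strictly less than its partner. If the list has more than 3k/2 entries, replace it by the empty list.

With probability at least 1 − δ, we have $\bar u_0\ge1/2-\epsilon$ and $\|\bar u-v\|\le\epsilon$ for some PO point v. Then $v_0\ge1/2-2\epsilon$, so $\sum_ly_l\le k/8$. A high pair has $y_l\ge1-10\epsilon\ge1/2$. Hence at most k/4 pairs are high, and the list has at most 5k/4 entries.

Now apply (4). If $y_j=1$, pair j is high. If μ(θ) = 1, agent ℓ(θ) receives 3ε less than its partner in v, and so strictly less in $\bar u$. In both cases ℓ(θ) is listed. Lemma 7 gives τλ² = Ω(k ln q + ln(1/δ)), which proves (a).

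*Proof of (b).* Here k ≥ 3. Take $\lambda=2^{12}\epsilon/k$ and B = ⌈k/2⌉ ≤ 2k/3. The labels are now the J = k pairs. Fix any labeling.

We change how Y is formed. Add ℓ(a) to the set specified by the bits, and if the result has more than B elements, replace it by {ℓ(a)}. The possible outcomes under participation are then exactly the pairs (a,Y) with ℓ(a) ∈ Y and |Y| ≤ B. Set

$$R_0=\frac12+\frac{g_a(b)-G}{4}-\frac{16\epsilon}{k}(|Y|-1),$$

$$R_i=\mathbf 1\{l\in Y\}\qquad\text{for }i\text{ in pair }l.$$

We count withdrawal as Y = ∅. Let j = ℓ(θ).

We claim that a PO mixture with $\mathbb E|Y|<B$ has j ∈ Y with probability one. It puts no weight on withdrawal, which is dominated by (θ,{j}). Suppose its support contains (a,Y) with j ∉ Y. Then a ≠ θ, and there are two cases.

- If |Y| < B, move some mass from (a,Y) to (θ, Y∪{j}).
- If |Y| = B, the support also contains some (a′,Y′) with |Y′| < B. Choose l ∈ Y∖Y′. Move equal masses from these two outcomes to (θ, (Y∖{l})∪{j}) and (a′, Y′∪{l}), respectively.

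In both cases pair j gains and the other pairs are unaffected. Agent 0 gains at least λ/128 − 16ε/k > 0 per unit of mass moved from (a,Y). This contradiction proves the claim.

Let $t=\max\{\tau,\lceil2\epsilon^{-2}\ln(1/\delta)\rceil\}$. By the Azuma–Hoeffding inequality, with probability at least 1 − δ agent 0's realized average at time t exceeds the average of its conditional expected rewards, given the self-agents' actions, by at most ε. With probability at least 1 − 2δ, this and the criterion both hold. Work on that event.

The average expected reward of agent 0 is at least 1/2 − 2ε. So the average of |Y| over the t rounds is at most 1 + k/8. The PO point $v\le\bar u_t+\epsilon$ therefore comes from a mixture with

$$\mathbb E|Y|\le1+k/8+k\epsilon<k/2\le B.$$

By the claim, v gives pair j reward 1. Hence j is missing from Y in at most εt of the t rounds.

This forces the agents to learn about j early. Put T = ⌈9εt⌉ ≤ 10εt ≤ t. Simulate only the first T rounds, and list the pairs that belong to Y in at least 8T/9 of them. The list always has at most 9B/8 ≤ 3k/4 entries. It contains j with probability at least 1 − 2δ.

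Lemma 7 with δ′ = 2δ gives εtλ² = Ω(k ln q + ln(1/δ)), so t = Ω(n²Γ/ε³). For small enough $\epsilon_0$, this exceeds $\lceil2\epsilon^{-2}\ln(1/\delta)\rceil$. Thus t = τ, which proves (b). □

## 6. CONCLUSIONS AND FUTURE WORK

For n ≥ 4 and small ε and δ, Theorems 1 and 3 determine the time needed for Targeted Group Optimality and Safety against stationary opponents, up to a constant factor and in all four parameters at once. Three learners and one stationary opponent already force the rate ε⁻⁴. Two learners attain ε⁻² against any number of stationary opponents.

For the one-sided criterion, our bounds leave a factor ln²(1/ε), and the lower bound does not cover 4 ≤ n ≤ 9. For opponents with bounded memory, the lower bounds still apply, but we have no matching algorithm. There the learners' actions determine what they can observe, so the cost of exploration must also be accounted for.
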